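# The best possible second-order Hadamard conditions for multiobjective problems with regular Lipschitzian objectives and inclusion constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective problems in Banach spaces with an inclusion constraint and an ordering cone with nonempty interior. The mappings involved are Lipschitzian, regular and second-order Hadamard directionally differentiable at the reference point. For fixed constraints, we characterize the points that are locally weakly efficient for *some* objective with the given first- and second-order derivatives. When the decision space is separable, we also characterize those that are so for *all* such objectives. These are the strongest necessary and the weakest sufficient conditions that the derivatives can provide. In finite dimension, the weakest sufficient condition is the known one based on Penot's projective tangent sets. The known necessary condition is the strongest one if the spaces are finite dimensional, the constraint sets and the cone are definable in an o-minimal structure, and a directional error bound holds. Every point satisfying it then becomes efficient after a $C^1$ perturbation that leaves the derivatives unchanged. The multiplier rule with curvature term has a converse on every Banach space, for a finite dimensional definable closed convex constraint set under Robinson's condition. Both converses fail for a compact convex set in $\mathbb R^4$. For finite dimensional problems with a polyhedral ordering cone, we express the missing condition through tangent sets taken along compact sets of critical directions.

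**Keywords** Vector optimization · Second-order Hadamard directional derivative · Projective second-order tangent sets · Converse of optimality conditions · Lagrange multipliers · O-minimal structures

## 1 Introduction

A recurring question in the second-order theory of constrained optimization is how far the gap between necessary and sufficient conditions can be reduced. Kawasaki [16] and Cominetti [5] found the curvature term in the multiplier rule. Penot [19] added the asymptotic second-order cone and joined it to the parabolic set in a single projective tangent set. Jiménez and Novo [15] carried these conditions over to vector problems. Taa [21] proved them for the problem

$$(VP):\quad \text{minimize } f(x)\ \text{ with respect to } Y^+,\ \text{ subject to } x\in C,\ \ 0\in F(x),$$

where $X,Y,Z$ are Banach spaces, $C\subset X$, $F$ is a multifunction from $X$ into $Z$, and $f:X\to Y$ is only Lipschitzian, regular and second-order Hadamard directionally differentiable at the reference point. The sufficient conditions of [21] require $X$ to be finite dimensional. Related nonsmooth results are given in [14,17].

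For twice differentiable data much more is known. The gap closes under second-order regularity [3] or parabolic regularity [18], and nonconvex sets are treated in [1,2,12]. Gfrerer [10,11] obtained conditions for convex constraint sets and studied their sharpness by changing the data without changing the derivatives. These works rely on a second-order expansion that is uniform in the direction. In the class of [21] the expansion holds only one direction at a time. To our knowledge, it has not been determined whether the conditions of [21] can be improved within that class. At first order, the corresponding question is answered by the theorem of Gould and Tolle [13]; see also [20, Theorem 6.11].

This paper answers the question at second order. We measure sharpness as in [10,13], and we keep the constraints fixed. A feasible point is called *potentially efficient* if it is a local weak efficient solution for some objective in the class with the same derivatives as $f$. It is called *necessarily efficient* if it is one for every such objective. A characterization of the first property implies every necessary condition that uses only these derivatives of $f$. A characterization of the second is implied by every sufficient condition of that kind. We prove the following.

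1. Potential efficiency is characterized in arbitrary Banach spaces (Theorem 3.1). The characterization has a multiplier form under convexity of the constraint sets and an error bound (Theorem 3.4). In finite dimension, with $Y^+$ polyhedral, it has a tangential form: in every compact set of critical directions, the directions violating an enlarged projective condition must be nowhere dense (Theorem 3.2).
2. For separable $X$, necessary efficiency is equivalent to the projective sufficient condition together with a compactness property, which is automatic in finite dimension (Theorem 3.3).
3. The projective necessary condition characterizes potential efficiency for finite dimensional problems with definable constraint sets and cone, under a directional error bound (Theorem 4.1). So does the classical multiplier rule, with $X$ and $Y$ arbitrary, for a finite dimensional definable closed convex constraint set under Robinson's condition (Theorem 4.2). Neither result assumes second-order regularity of the sets or definability of the mappings.
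4. Definability cannot be omitted from these two theorems, even for a quadratic objective on a compact convex set (Theorem 4.3).

Section 2 fixes the notation and contains the preliminary lemmas. Section 3 treats the general problem. Section 4 treats definable constraints and gives the counterexample.

## 2 Preliminary results

All spaces are real Banach spaces, $Y\ne\{0\}$, $B_X$ is the closed unit ball of $X$, and products carry the sum norm. We write $s(z^*,T)=\sup_{z\in T}\langle z^*,z\rangle$, with $s(z^*,\emptyset)=-\infty$, and $a_+=\max\{a,0\}$. The feasible set is
$$E=\{x\in C:0\in F(x)\}.$$
After translations, the reference point is $0\in E$ and $f(0)=0$. The contingent cone to a set $T$ at $y$ is $K(T,y)$, and $K(T)=K(T,0)$.

The cone $Y^+$ is closed, convex and pointed, with nonempty interior. Fix $e$ with $e+B_Y\subset Y^+$. The scalarizing function of [9],
$$\varphi(y)=\min\{\lambda\in\mathbb R: y\in\lambda e-Y^+\},$$
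is sublinear and $1$-Lipschitzian, and
$$\varphi(y+\lambda e)=\varphi(y)+\lambda,\qquad -Y^+=\{\varphi\le0\},\qquad -\operatorname{Int}Y^+=\{\varphi<0\}.$$
Its linear minorants form the set $\Delta$ of all $y^*\in Y^*$ that are nonnegative on $Y^+$ and satisfy $\langle y^*,e\rangle=1$. For $y\in-Y^+$, convexity gives
$$\begin{aligned}\zeta\in\operatorname{Int}K(-Y^+,y)&\iff\varphi(y+\lambda\zeta)<0\ \text{ for some }\lambda>0,\\ \zeta\in K(-Y^+,y)&\iff\varphi(y+\lambda\zeta)\le o(\lambda)\ \text{ as }\lambda\downarrow0.\end{aligned}\tag{1}$$
It suffices to check the last estimate along one sequence.

The point $0$ is a local weak efficient solution exactly when $\varphi(f(x))\ge0$ for $x\in E$ near $0$. It is a strict local efficient solution of order two exactly when $\varphi(f(x))\ge c\|x\|^2$ there for some $c>0$.

**Definition 2.1** A mapping $h$ from $X$ into a Banach space belongs to the class $\mathcal H$ if $h(0)=0$, $h$ is Lipschitzian near $0$, and the limits
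$$A_hv=\lim_{(x,u,t)\to(0,v,0^+)}\frac{h(x+tu)-h(x)}t,\qquad P_h(v)=\lim_{t\to0^+}\frac{h(tv)-tA_hv}{t^2}$$
exist for every $v\in X$.

This is the class of Lipschitzian, regular and second-order Hadamard directionally differentiable mappings of [21]. The derivatives are $dh(0;v)=A_hv$ and $d^2h(0;v,w)=A_hw+P_h(v)$; see [21, Proposition 2.1]. Throughout, $f\in\mathcal H$, $A=A_f$ and $P=P_f$.

**Definition 2.2** A mapping $q\in\mathcal H$ is *negligible* if $A_q=0$ and $P_q=0$. The point $0$ is *potentially efficient* if it is a local weak efficient solution for $f+q$ on $E$ for some negligible $q:X\to Y$. It is *necessarily efficient* if this holds for every negligible $q$.

A *modulus* is a positive nondecreasing function $\omega$ on $(0,\infty)$ with $\omega(0^+)=0$. A *gauge* is a family $(N_\rho)_{\rho>0}$ of seminorms on $X$, nondecreasing in $\rho$ and bounded by a fixed multiple of the norm, such that $N_\rho(w)\to0$ as $\rho\downarrow0$ for every $w$. In finite dimension every gauge satisfies $N_\rho\le\omega(\rho)\|\cdot\|$ for some modulus $\omega$.

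The last assertion of the next lemma is needed in infinite dimension. Category arguments of this kind are known for convex functions; see [4].

**Lemma 2.1** *Let $h\in\mathcal H$ and $R=h-A_h$. Then $A_h$ is linear and continuous, and there is a gauge $N^h$ such that, for small $\rho$,*
$$\|R(x)-R(x')\|\le N^h_\rho(x-x')\qquad(x,x'\in\rho B_X).\tag{2}$$
*Moreover, $h$ is Fréchet differentiable at $0$.*

*Proof* Writing $h(tv+tw)=[h(tv+tw)-h(tv)]+h(tv)$ shows that $A_h$ is additive. It is also positively homogeneous and bounded. For small $\rho$ put
$$N^h_\rho(w)=\sup\{\lambda^{-1}\|R(x+\lambda w)-R(x)\|:\lambda>0,\ \|x\|<2\rho,\ \|x+\lambda w\|<2\rho\},$$
and keep the family constant for larger $\rho$. This function of $w$ is absolutely homogeneous and bounded by a multiple of $\|w\|$. It tends to $0$ with $\rho$ by the definition of $A_h$. It is subadditive, because a segment of direction $w+w'$ in the open ball can be replaced by a fine staircase with steps along $w$ and $w'$ inside that ball. This proves (2).

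For large $m$, the sets
$$V_m=\{v\in B_X:\|R(tv)\|\le mt^2\text{ for }0<t\le1/m\}$$
are closed, and they cover $B_X$. By Baire's theorem some $V_m$ contains a ball $v_0+\rho B_X$. For small $x\ne0$ put $t=\|x\|/\rho$. Then $x+tv_0\in tV_m$, so
$$\|R(x)\|\le\|R(x+tv_0)\|+tN^h_t(v_0)\le mt^2+tN^h_t(v_0)=o(\|x\|).\qquad\square$$

Two expansions follow from (2). First, for a unit vector $v$ and $\|x\|\le2t$,
$$\|h(x)-A_hx-t^2P_h(v)\|\le N^h_{2t}(x-tv)+o(t^2),\tag{3}$$
where the last term depends on $v$ but not on $x$. Second, if $t_k,r_k\to0^+$, $t_k/r_k\to r\in\mathbb R^+$ and $w_k\to w$, then
$$h(t_kv+t_kr_kw_k)=t_kA_hv+t_kr_k\big(A_hw+rP_h(v)+o(1)\big).\tag{4}$$

Conversely, a function $p:X\to\mathbb R$ with $p(0)=0$ is negligible as soon as, for some gauge $N$ and all small $\rho$,
$$|p(x)-p(x')|\le N_\rho(x-x')\ \ (x,x'\in\rho B_X),\qquad p(tv)=o(t^2)\ \ (\|v\|=1).\tag{5}$$

**Definition 2.3** Let $v\in S\subset X$. The set $\hat K^2_S(E,v)$ consists of the pairs $(w,r)\in X\times\mathbb R^+$ for which there are sequences
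$$S\ni v_k\to v,\qquad w_k\to w,\qquad t_k,r_k\to0^+,\qquad t_k/r_k\to r$$
with $t_kv_k+t_kr_kw_k\in E$.

For $S=\{v\}$ this is Penot's projective second-order contingent set $\hat K^2(E,v)$. Its sections at $r=1$ and $r=0$ are the second-order contingent set $K^2(E,v)$ and the asymptotic cone $K''(E,v)$.

Let $\Sigma=\{v\in K(E):\|v\|=1,\ \varphi(Av)=0\}$ be the set of unit critical directions. The necessary conditions of [21, Lemma 3.1] read as follows.

**(N1)** $\varphi(Av)\ge0$ for all $v\in K(E)$.

**(N2)** For each $v\in\Sigma$, no $(w,r)\in\hat K^2(E,v)$ satisfies $Aw+rP(v)\in\operatorname{Int}K(-Y^+,Av)$.

The condition underlying the sufficiency results [21, Lemma 3.2 and Proposition 3.1] is the following.

**(S)** For each unit $v\in K(E)$ with $Av\in-Y^+$, no $(w,r)\in\hat K^2(E,v)\setminus(\mathbb Rv\times\{0\})$ satisfies $Aw+rP(v)\in K(-Y^+,Av)$.

When regularity of the constraint is needed, we use the following consequence of the directional metric regularity assumed in [21].

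**(R$_v$)** There are $\kappa,\rho>0$ such that $d(tu,E)\le\kappa\,d(0,F(tu))$ whenever $0<t\le\rho$, $\|u-v\|\le\rho$ and $tu\in C$.

**Remark 2.1** Let $F_C$ be the restriction of $F$ to $C$. If $t_kr_kz_k\in F_C(t_kv+t_kr_kw_k)$ with $z_k\to0$, then (R$_v$) moves the argument into $E$ by a step of length $o(t_kr_k)$. Hence, in the notation of [21],
$$\hat K^2(E,v)=\{(w,r):0\in\hat D^2_KF_C((0,0),(v,0))(w,r)\}.$$
For $C=X$, condition (N2) is therefore the conclusion of [21, Theorem 3.1].

**Lemma 2.2** *Let $F=G-g$, where $G$ is a multifunction and $g\in\mathcal H$, and put $\Gamma=\operatorname{Gr}(G)\cap(C\times Z)$. If (R$_v$) holds and $\|v\|\le1$, there is $\kappa_1>0$ such that*
$$d(x,E)\le\kappa_1\,d\big((x,g(x)),\Gamma\big)$$
*for $x=tu$, with $t>0$ small and $u$ near $v$.*

*Proof* Take $\rho\le1$ in (R$_v$) so small that $g$ is $L$-Lipschitzian on $2\rho B_X$. Let $t\le\rho$, $\|u-v\|\le\rho/2$ and $d=d((x,g(x)),\Gamma)$. If $d\ge\rho t/2$, then $d(x,E)\le\|x\|\le4d/\rho$.

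Otherwise let $(x',z')\in\Gamma$ be within $\rho t/2$ of $(x,g(x))$. Then (R$_v$) applies at $x'$, and $z'-g(x')\in F(x')$. Thus
$$d(x,E)\le\|x-x'\|+\kappa\big(\|z'-g(x)\|+L\|x-x'\|\big).$$
Taking the infimum over $(x',z')$ gives the result. $\square$

The last lemma is the diagonal argument behind the notion of equal convergence [6].

**Lemma 2.3** *Let $\varepsilon_j(\tau)\to0$ as $\tau\downarrow0$, for $j=1,2,\dots$. There is a modulus $\omega$ such that, for each $j$, $\varepsilon_j(\tau)\le\omega(\tau)$ for all small $\tau$.*

*Proof* Choose $\tau_j$ decreasing strictly to $0$ with $\varepsilon_1,\dots,\varepsilon_j\le1/j$ on $(0,\tau_j]$. Put $\omega=1/j$ on $(\tau_{j+1},\tau_j]$ and $\omega=1$ beyond $\tau_1$. $\square$

## 3 Best possible second-order conditions in the general case

For $x\in E$ let $\delta(x)=(-\varphi(f(x)))_+$. This is the amount by which $x$ improves on $0$. We use the following uniform version of (N1), to which it is equivalent in finite dimension.

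**(F)** $\varphi(Ax)\ge-o(\|x\|)$ as $x\to0$ in $E$.

The perturbations are built by a variant of McShane's extension formula.

**Lemma 3.1** *Suppose that (F) holds and that there is a gauge $N$ such that, for each $v\in\Sigma$,*
$$\sup\{\delta(x)-N_t(x-tv):x\in E,\ \|x\|\le2t\}\le o(t^2).\tag{6}$$
*Then there is a negligible $p:X\to\mathbb R$ with $\varphi(f(x)+p(x)e)>0$ for all $x\in E\setminus\{0\}$ near $0$. If $X$ is finite dimensional, $p$ can be chosen $C^1$ on $X$ and $C^\infty$ outside $0$.*

*Proof* By (F) and Lemma 2.1, $\delta(y)=o(\|y\|)$. Choose a modulus $\varepsilon$ and $\rho_0>0$ such that $\varepsilon(\rho_0)\le1/2$ and $\delta(y)\le\varepsilon(\|y\|)^2\|y\|$ for $y\in E$ with $0<\|y\|\le\rho_0$. Put $M_\rho=N_{2\rho}+\varepsilon(\rho)\|\cdot\|$ and
$$p_0(x)=\sup\big\{\big(\delta(y)-M_{\|y\|}(x-y)\big)_+:y\in E,\ 0<\|y\|\le\rho_0\big\},$$
an empty supremum being $0$. If the term indexed by $y$ is positive at $x$, then
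$$\|x-y\|\le\varepsilon(\|y\|)\|y\|,\qquad\|y\|\le2\|x\|,\qquad\|x\|\le2\|y\|.\tag{7}$$
Hence $p_0(0)=0$, and only terms with $\|y\|\le2\rho$ matter on $\rho B_X$. On that ball, therefore, $|p_0(x)-p_0(x')|\le M_{2\rho}(x-x')$.

Let $\|v\|=1$. If $v\in\Sigma$, a term that is positive at $tv$ has $\|y\|\le2t$ and $M_{\|y\|}\ge N_t$. So (6) gives $p_0(tv)=o(t^2)$.

If $p_0(t_kv)>0$ for a sequence $t_k\downarrow0$, then (7) gives $y_k\in E$ with $\delta(y_k)>0$ and $y_k/t_k\to v$. Thus $v\in K(E)$ and $\varphi(Av)\le0$, and (F) shows that $v\in\Sigma$. For $v\notin\Sigma$ we therefore have $p_0(tv)=0$ for small $t$.

By (5), $p_0$ is negligible. Since $p_0\ge\delta$ on $E\cap\rho_0B_X$, the function $p=p_0+\|\cdot\|^3$ has the required property.

In finite dimension, take a Euclidean norm $|\cdot|$, a Lipschitz constant $L$ of $p_0$, and a smooth probability density $\chi$ supported in the unit ball. Put instead
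$$p(x)=\int p_0(x+|x|^3z)\chi(z)\,dz+(L+1)|x|^3.$$
Then $|x|^3\le p(x)-p_0(x)\le(2L+1)|x|^3$. A change of variable shows that $p$ is $C^\infty$ outside $0$. Its Lipschitz constant on $\rho B_X$ tends to $0$ with $\rho$. Hence $p$ is $C^1$ and negligible. $\square$

We can now give the strongest necessary condition in primal form. Its essential feature is that one gauge serves all critical directions.

**Theorem 3.1** *The following statements are equivalent.*

(a) *The point $0$ is potentially efficient.*

(b) *Condition (F) holds, and there is a gauge $N$ such that, for each $v\in\Sigma$,*
$$\liminf_{t\downarrow0}\ t^{-2}\inf\big\{\varphi\big(Ax+t^2P(v)\big)+N_t(x-tv):x\in E,\ \|x\|\le2t\big\}\ge0.\tag{8}$$

(c) *There is a negligible $p:X\to\mathbb R$ such that $f(x)+p(x)e\notin-Y^+$ for all $x\in E\setminus\{0\}$ near $0$.*

*If $X$ is finite dimensional, $p$ in* (c) *can be chosen $C^1$ on $X$ and $C^\infty$ outside $0$.*

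*Proof* Suppose that $0$ is a local weak efficient solution for $h=f+q$, with $q$ negligible. The Fréchet differentiability of $h$ gives (F), and (3) gives (8) with $N_t=N^h_{2t}$. So (a) implies (b).

If (b) holds, then (3) gives (6) with the gauge $N_t+N^f_{2t}$. Lemma 3.1 yields (c) and the last assertion. Clearly (c) implies (a). $\square$

**Remark 3.1** In infinite dimension (F) already says more than (N1) and (N2). In $\ell^2$ let $E=\{0\}\cup\{(e_1+e_k)/k:k\ge2\}$ and $f(x)=-x_1$. Then $K(E)=\{0\}$, so (N1) and (N2) hold, but (F) fails.

We next express Theorem 3.1 through tangent sets. For $V\subset\Sigma$ and $\theta>0$ put
$$\varepsilon_{V,\theta}(\tau)=\sup\left\{\frac{(\delta(tu)-\theta t^2)_+}{t^2+t\|u-v\|}:\ v\in V,\ t>0,\ tu\in E,\ t+\|u-v\|\le\tau\right\},$$
an empty supremum again being $0$.

**Lemma 3.2** *Let $X$ be finite dimensional and let (N1) hold. Suppose there is a modulus $\omega$ such that, for each $v\in\Sigma$ and $\theta>0$, one has $\varepsilon_{\{v\},\theta}(\tau)\le\omega(\tau)$ for all small $\tau$. Then $0$ is potentially efficient.*

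*Proof* Condition (F) holds. Hence there is a modulus $\tau(t)\ge t$ with $\delta(x)\le\tau(t)^2t$ for small $t$ and $x\in E\cap2tB_X$. Fix $v\in\Sigma$ and $\theta>0$, and write $x=tu$.

If $\|u-v\|\ge\tau(t)$, then $\delta(x)\le\tau(t)\|x-tv\|$. Otherwise, for small $t$,
$$\delta(x)\le\theta t^2+\omega(2\tau(t))\big(t^2+\|x-tv\|\big).$$
As $\theta$ is arbitrary, (6) holds with $N_t=(\tau(t)+\omega(2\tau(t)))\|\cdot\|$. $\square$

For a nonempty compact $S\subset\Sigma$ and $\theta>0$, let $S_\theta$ be the set of $v\in S$ for which the system
$$Aw+r\big(P(v)+\theta e\big)\in\operatorname{Int}K(-Y^+,Av),\qquad(w,r)\in\hat K^2_S(E,v)$$
has a solution. Consider the following condition.

**(N3)** For every such $S$ and $\theta$, the set $S_\theta$ is nowhere dense in $S$.

Restricted to singletons $S$, this is exactly (N2). In finite dimension the next result thus contains the primal necessary conditions (N1) and (N2) of [15,19,21].

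**Theorem 3.2** *Let $X$ be finite dimensional. If $0$ is potentially efficient, then (N1) and (N3) hold. The converse is true if $Y$ is finite dimensional and $Y^+$ is polyhedral.*

*Proof* Fix $S$ and $\theta$. The mappings $P_t(v)=t^{-2}(f(tv)-tAv)$ are continuous on $S$ for small $t$, and they converge pointwise to $P$. So the closed sets
$$\{v\in S:\|P_t(v)-P_{t'}(v)\|\le\theta/3\text{ for }0<t,t'\le1/m\}$$
cover $S$. By Baire's theorem, every nonempty open subset of $S$ contains a nonempty open set $U$ that lies in one of them and on which $P_{1/m}$ oscillates by at most $\theta/3$. Then $\|P_t(v')-P(v)\|\le\theta$ for $v,v'\in U$ and $t\le1/m$.

If $v\in U$ and $x_k=t_kv_k+t_kr_kw_k$ is as in Definition 2.3, it follows from (2) that
$$\big\|f(x_k)-t_kAv_k-t_kr_k(Aw+rP(v))\big\|\le t_kr_k\big(r\theta+o(1)\big).\tag{9}$$

*Necessity.* We may suppose that $0$ is a local weak efficient solution for $f$ itself. Then (N1) is clear, and it suffices to show that $U\cap S_\theta=\emptyset$. Suppose $v\in U\cap S_\theta$, with solution $(w,r)$, and put $\zeta=Aw+r(P(v)+\theta e)$. By (9),
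$$0\le t_k^{-1}\varphi(f(x_k))\le\varphi(Av_k+r_k\zeta)+o(r_k).$$
By (1), $\varphi(Av+\lambda\zeta)<0$ for some $\lambda>0$. Since $\varphi(Av_k)=0$, convexity gives
$$\varphi(Av_k+r_k\zeta)\le(r_k/\lambda)\,\varphi(Av_k+\lambda\zeta)\le-cr_k$$
for some $c>0$ and all large $k$. This is a contradiction.

*Converse.* Now $\varphi=\max_ia_i$ for finitely many $a_i\in\Delta$. For $v\in\Sigma$ put $I(v)=\{i:\langle a_i,Av\rangle=0\}$. The cone $\operatorname{Int}K(-Y^+,Av)$ is given by the inequalities $\langle a_i,\zeta\rangle<0$, $i\in I(v)$.

By (N3) we may take $U$ disjoint from $S_\theta$. Shrinking $U$ around a point where $I(v)$ has least cardinality, we may also suppose that $I(v)=I$ on $U$. Let $V$ be a nonempty open subset of $S$ whose closure lies in $U$. We claim that
$$\varepsilon_{V,2\theta}(\tau)\to0\quad\text{as }\tau\downarrow0.\tag{10}$$

If not, there are $\eta>0$, $v_k\in V$ and $x_k=t_ku_k\in E$ such that
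$$r_k:=t_k+\|u_k-v_k\|\to0,\qquad\delta(x_k)\ge2\theta t_k^2+\eta t_kr_k.$$
Along a subsequence, $v_k\to v\in U$, $(u_k-v_k)/r_k\to w$ and $t_k/r_k\to r$. Thus $(w,r)\in\hat K_S^2(E,v)$. For $i\in I$ we have $\langle a_i,Av_k\rangle=0$ and $\langle a_i,f(x_k)\rangle\le-\delta(x_k)$. Dividing by $t_kr_k$ and using (9), we obtain
$$\langle a_i,Aw+rP(v)\rangle-r\theta\le-2r\theta-\eta.$$
Hence $v\in S_\theta$, a contradiction. This proves (10).

Let $O$ be the union of all open subsets of $\Sigma$ that can be covered by countably many sets satisfying (10). By the Lindelöf property, $O$ itself has such a cover. If $S=\Sigma\setminus O$ were nonempty, the claim would give an open $O'\subset\Sigma$ such that $O'\cap S$ is nonempty and satisfies (10). Then $O'$ would have a countable cover, so $O'\subset O$, which is absurd. Thus $O=\Sigma$.

Do this for $\theta=1,1/2,1/3,\dots$ and apply Lemma 2.3 to the countably many functions $\varepsilon_{V,2\theta}$ obtained. The resulting modulus satisfies the hypothesis of Lemma 3.2. $\square$

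We turn to sufficient conditions. Here we need negligible functions that are large along a given sequence.

**Lemma 3.3** *Let $0\ne x_k\to0$ and $h_k,\varepsilon_k>0$, with $h_k=o(\varepsilon_k\|x_k\|)$. Let $M_k$ be seminorms tending pointwise to $0$, with $\varepsilon_k\|\cdot\|\le M_k\le L\|\cdot\|$ for some $L$. Put $b_k(x)=(h_k-M_k(x-x_k))_+$. Suppose that*
$$\sup_{t>0}b_k(tv)=o(\|x_k\|^2)$$
*for each cluster point $v$ of $(x_k/\|x_k\|)$. Then there is a negligible $p:X\to\mathbb R$ with $p(x_k)\ge h_k$ for all large $k$.*

*Proof* If $b_k(x)>0$, then $\|x-x_k\|\le h_k/\varepsilon_k=o(\|x_k\|)$. Choose $k_0$ such that this bound is at most $\|x_k\|/2$ for $k\ge k_0$, and put $p=\sup_{k\ge k_0}b_k$. Then $p(0)=0$, and the first part of (5) holds with the gauge
$$N_\rho=\sup\{M_k:k\ge k_0,\ \|x_k\|\le2\rho\}.$$
Suppose $\|v\|=1$ and $p(t_jv)>0$, with $t_j\downarrow0$. Choose $k_j\ge k_0$ with $b_{k_j}(t_jv)\ge p(t_jv)/2$. Then $k_j\to\infty$ and $x_{k_j}/t_j\to v$. So $v$ is a cluster point as in the statement, and $p(t_jv)=o(t_j^2)$. $\square$

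Call a sequence $x_k\to0$ in $E\setminus\{0\}$ *critical* if $\limsup_k\varphi(Ax_k)/\|x_k\|\le0$. The following property replaces the finite dimensionality assumed in [21].

**(K)** Every critical sequence has a subsequence along which $u_k=x_k/\|x_k\|$ converges to some $v$ and $(u_k-v)/(\|x_k\|+\|u_k-v\|)$ converges.

**Theorem 3.3** *Consider the following statements.*

(a) *Conditions (K) and (S) hold.*

(b) *For every negligible $q$, the point $0$ is a strict local efficient solution of order two for $f+q$.*

(c) *The point $0$ is necessarily efficient.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *If $X$ is separable, the three statements are equivalent. In particular, for finite dimensional $X$, necessary efficiency is equivalent to (S).*

*Proof* When $u_k=x_k/\|x_k\|\to v$, we write
$$t_k=\|x_k\|,\qquad r_k=t_k+\|u_k-v\|,\qquad w_k=(u_k-v)/r_k.$$

(a) $\Rightarrow$ (b). We combine the argument of [15,19,21] with Lemma 2.1. Since (a) involves only $A$ and $P$, we may take $q=0$. If (b) fails, there is a sequence $x_k\to0$ in $E\setminus\{0\}$ with $\varphi(f(x_k))\le o(\|x_k\|^2)$. It is critical, because $f$ is Fréchet differentiable at $0$.

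By (K) we may suppose that $u_k\to v$, $w_k\to w$ and $t_k/r_k\to r$. Then $Av\in-Y^+$, $(w,r)\in\hat K^2(E,v)$ and $\|w\|+r=1$. The equalities $\|v+r_kw_k\|=1$ exclude $w=\pm v$, so $(w,r)\notin\mathbb Rv\times\{0\}$. By (4) and (1), $Aw+rP(v)\in K(-Y^+,Av)$. This contradicts (S).

The implication (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Suppose that (a) fails. We find $x_k\in E$ and $h_k>\varphi(f(x_k))$ to which Lemma 3.3 applies. Then $0$ is not a local weak efficient solution for $f-pe$. There are three cases.

*Case 1: for some critical sequence, $(u_k)$ has no cluster point.* By Lemma 2.1 there are $\varepsilon_k\to0^+$ with $\varphi(f(x_k))<h_k:=\varepsilon_k^2\|x_k\|$. Take $M_k=\varepsilon_k\|\cdot\|$.

*Case 2: for some critical sequence, $u_k\to v$ and $(w_k)$ has no cluster point.* Since $\varphi(Av)\le0$ and $f$ is Lipschitzian, there is $c_1>0$ with $\varphi(f(x_k))<h_k:=c_1t_kr_k$. Passing to a subsequence, we may suppose that the $w_k$ are at mutual distance at least $3c$, for some $c>0$. As they are bounded, only finitely many lie within $c$ of any given finite dimensional subspace.

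Let $(X_k)$ be an increasing sequence of finite dimensional subspaces containing $v$, with dense union. Passing to a further subsequence of $(x_k)$, we get $d(w_k,X_k)\ge c$. Take
$$\varepsilon_k=\sqrt{r_k},\qquad M_k=(c_1/c)\,d(\cdot,X_k)+\varepsilon_k\|\cdot\|.$$
Then $M_k(tv-x_k)\ge h_k$ for all $t$, so $b_k(tv)=0$.

*Case 3: (S) fails.* Let $(w,r)$ violate (S) at $v$, and let $x_k=t_kv+t_kr_kw_k\in E$ now be as in Definition 2.3. By (4) and (1) there are $\varepsilon_k\to0^+$ with $\varphi(f(x_k))<h_k:=\varepsilon_k^2t_kr_k$. Take $M_k=\varepsilon_k\|\cdot\|$. If $r>0$, then $h_k=o(t_k^2)$. If $r=0$, then $w\notin\mathbb Rv$, and for large $k$
$$d(x_k,\mathbb Rv)=t_kr_k\,d(w_k,\mathbb Rv)>h_k/\varepsilon_k.$$
So $b_k(tv)=0$ for all $t$. $\square$

We close this section with the dual form of Theorem 3.1. Let $F=G-g$ and $\Gamma$ be as in Lemma 2.2. For $m=(y^*,x^*,z^*)\in\Delta\times X^*\times Z^*$ put
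$$\ell(m)=y^*\circ A+z^*\circ A_g+x^*,\qquad\sigma(m)=s((x^*,z^*),\Gamma),$$
$$Q(m,v)=\langle y^*,P(v)\rangle+\langle z^*,P_g(v)\rangle.$$
The next result may be compared with [21, Theorem 3.4]. It needs no core condition. Multipliers depending on a small parameter were used by Gfrerer [10] for twice differentiable data.

**Theorem 3.4** *Let $F=G-g$ with $g\in\mathcal H$, let $\Gamma$ be convex, and let (R$_0$) hold. Then $0$ is potentially efficient if and only if the following two conditions hold.*

(i) *There is $m$ with $\ell(m)=0$ and $\sigma(m)=0$.*

(ii) *There are $\kappa>0$ and a gauge $N$ such that, for each $v\in\Sigma$ and all small $t>0$, one can choose $m_t\in\Delta\times\kappa B_{X^*}\times\kappa B_{Z^*}$ with $\ell(m_t)\le N_t$ on $X$ and*
$$\liminf_{t\downarrow0}\big[Q(m_t,v)+t^{-1}\langle\ell(m_t),v\rangle-t^{-2}\sigma(m_t)\big]\ge0.$$

*Proof* For necessity we may suppose that $0$ is a local weak efficient solution for $f$. If $L$ is a Lipschitz constant of $f$, then $\varphi(f(x))\ge-L\,d(x,E)$ near $0$. By Lemma 2.2 there is $\kappa>0$ with
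$$\varphi(f(x))+\kappa\,d((x,g(x)),\Gamma)\ge0\quad\text{near }0.\tag{11}$$
The convex function $c_0(x)=\varphi(Ax)+\kappa\,d((x,A_gx),\Gamma)$ vanishes at $0$ and is at least $-o(\|x\|)$. Hence it is nonnegative on $X$.

Put $N_t=N^f_{2t}+\kappa N^g_{2t}+\sqrt t\,\|\cdot\|$ for small $t$. For $v\in\Sigma$ let
$$c_t(x)=\varphi(Ax+t^2P(v))+\kappa\,d\big((x,A_gx+t^2P_g(v)),\Gamma\big)+N_t(x-tv).$$
For $\|x\|\le2t$, (3) and (11) give $c_t(x)\ge-o(t^2)$, uniformly in $x$. For $\|x\|>2t$ we have $c_t(x)\ge c_0(x)-O(t^2)+t^{3/2}$. Hence $\inf c_t\ge-o(t^2)$.

By the Mazur–Orlicz theorem, a sublinear function has a linear minorant with the same infimum on any given nonempty convex set. Apply this to
$$(y,x',z',x'')\mapsto\varphi(y)+\kappa\|x'\|+\kappa\|z'\|+N_t(x'')$$
and to the convex set of points
$$\big(Ax+t^2P(v),\ (x,A_gx+t^2P_g(v))-\gamma,\ tv-x\big),\qquad x\in X,\ \gamma\in\Gamma.$$
We obtain $m_t\in\Delta\times\kappa B_{X^*}\times\kappa B_{Z^*}$ and a linear form $n_t^*\le N_t$. Finiteness of the infimum forces $\ell(m_t)=n_t^*$, and then
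$$\inf c_t=t^2Q(m_t,v)+t\langle\ell(m_t),v\rangle-\sigma(m_t).$$
This is (ii). The same argument applied to $c_0$ gives (i).

Conversely, every $x\in E$ satisfies $\langle x^*,x\rangle+\langle z^*,g(x)\rangle\le\sigma(m)$. With $m$ from (i), this gives $\varphi(Ax)\ge\langle z^*,g(x)-A_gx\rangle$, and (F) follows from Lemma 2.1. With $m_t$ from (ii) and $\|x\|\le2t$, (3) gives
$$\varphi(Ax+t^2P(v))\ge t^2Q(m_t,v)+\langle\ell(m_t),x\rangle-\sigma(m_t)-\kappa N^g_{2t}(x-tv)-o(t^2).$$
Since $\langle\ell(m_t),x\rangle\ge t\langle\ell(m_t),v\rangle-N_t(x-tv)$, condition (8) holds with the gauge $N_t+\kappa N^g_{2t}$. $\square$

## 4 Best possible second-order conditions in the definable case

We now show that, for definable constraint sets, the required uniformity over directions is automatic. "Definable" means definable, with parameters, in one o-minimal expansion of the real field [8]. Semialgebraic sets are definable. This covers polyhedra, second-order and semidefinite cones, complementarity sets and rank constraints.

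**Lemma 4.1** *Let $\varepsilon:\mathbb R^p\times(0,1)\to[0,1]$ be definable. There is a modulus $\omega$ such that, whenever $\varepsilon(\xi,\tau)\to0$ as $\tau\downarrow0$, one has $\varepsilon(\xi,\tau)\le\omega(\tau)$ for all small $\tau$.*

*Proof* The set $\Xi$ of such $\xi$ is definable. So is the positive function
$$\rho(\xi,\eta)=\sup\{\rho\in(0,1):\varepsilon(\xi,\tau)\le\eta\text{ for }0<\tau<\rho\}$$
on $\Xi\times(0,1)$. By the cell decomposition theorem [8, Chapter 3, (2.11)], $\Xi$ is a finite union of cells $\Xi'$, each carrying a continuous positive function $b$ such that $\rho$ is continuous on $\{(\xi,\eta):\xi\in\Xi',\ 0<\eta<b(\xi)\}$.

On a compact subset of $\Xi'$, the function $\rho(\cdot,\eta)$ therefore has a positive minimum for each small $\eta$. So $\varepsilon(\cdot,\tau)\to0$ uniformly on that subset. Cells are countable unions of compact sets, and Lemma 2.3 completes the proof. $\square$

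The following theorem is a converse to [21, Lemma 3.1] and, for $C=X$, to [21, Theorem 3.1].

**Theorem 4.1** *Let $X,Y,Z$ be Euclidean spaces and let $F=G-g$ with $g\in\mathcal H$. Suppose that*

(1) *$C$, $\operatorname{Gr}(G)$ and $Y^+$ are definable,*

(2) *(R$_v$) holds for each $v\in\Sigma$.*

*Then $0$ is potentially efficient if and only if (N1) and (N2) hold. In that case there is a negligible $C^1$ function $p$ such that $0$ is a local efficient solution for $f+pe$.*

*Proof* Necessity follows from Theorem 3.2, and the last assertion from Theorem 3.1. Suppose that (N1) and (N2) hold. Fix $v\in\Sigma$. Let $\kappa=L\kappa_1$, where $L>0$ is a Lipschitz constant of $f$ and $\kappa_1$ comes from Lemma 2.2. Put
$$\Phi(x)=\varphi(f(x))+\kappa\,d((x,g(x)),\Gamma).$$
We first prove that
$$\Phi(tu)\ge-o\big(t^2+t\|u-v\|\big)\quad\text{as }(t,u)\to(0^+,v).\tag{12}$$

Otherwise there are $\eta>0$ and $(t_k,u_k)\to(0^+,v)$ with $\Phi(t_ku_k)\le-\eta t_kr_k$, where $r_k=t_k+\|u_k-v\|$. Let $d_k=d((t_ku_k,g(t_ku_k)),\Gamma)$. Since $\varphi(Av)=0$, we have $\varphi(f(t_ku_k))=O(t_kr_k)$, and hence $d_k=O(t_kr_k)$.

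Choose $x_k\in E$ with $\|x_k-t_ku_k\|\le\kappa_1d_k+t_k^3$. Then $x_k=t_kv+t_kr_kw_k$ with $(w_k)$ bounded. Along a subsequence, $(w_k,t_k/r_k)$ converges to an element of $\hat K^2(E,v)$. By (N2), (1) and (4), $\varphi(f(x_k))\ge-o(t_kr_k)$. Therefore
$$\Phi(t_ku_k)\ge\varphi(f(x_k))-Lt_k^3\ge-o(t_kr_k),$$
a contradiction. This proves (12).

The mappings $f$ and $g$ need not be definable, so we pass to a definable family of models. For $\xi=(v,y,z,\kappa)\in X\times Y\times Z\times\mathbb R$ put
$$\Psi_\xi(t,u)=\varphi(tAu+t^2y)+\kappa\,d\big((tu,tA_gu+t^2z),\Gamma\big),$$
$$\varepsilon(\xi,\tau)=\min\left\{1,\ \sup\left\{\frac{(-\Psi_\xi(t,u))_+}{t^2+t\|u-v\|}:t>0,\ t+\|u-v\|\le\tau\right\}\right\}.$$
The function $\varepsilon$ is definable. Let $\omega$ be the modulus given by Lemma 4.1. Let $\omega_0$ be a modulus such that $N^f_{2t}$ and $N^g_{2t}$ are at most $\omega_0(t)\|\cdot\|$. Neither modulus depends on $v$.

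For $v\in\Sigma$ take $\xi=(v,P(v),P_g(v),\kappa)$, with $\kappa$ as above. By (3), for $\|u\|\le2$,
$$|\Psi_\xi(t,u)-\Phi(tu)|\le o(t^2)+(1+\kappa)\,\omega_0(t)\,t\|u-v\|.\tag{13}$$
Together with (12), this gives $\varepsilon(\xi,\tau)\to0$. Hence $\varepsilon(\xi,\tau)\le\omega(\tau)<1$ for small $\tau$.

If $tu\in E$, then $\delta(tu)=(-\Phi(tu))_+$. Using (13) again we obtain, for each $\theta>0$ and all small $\tau$,
$$\varepsilon_{\{v\},\theta}(\tau)\le\omega(\tau)+(1+\kappa)\omega_0(\tau)\le\omega(\tau)+\sqrt{\omega_0(\tau)}.$$
Lemma 3.2 now applies. $\square$

Taking $G\equiv\{0\}$ and $g=0$ shows that, for a definable cone, Theorem 4.1 covers every definable feasible set without any constraint qualification.

We next consider the problem
$$(VP1):\quad\text{minimize }f(x)\ \text{ subject to }g(x)\in D,$$
with $g\in\mathcal H$ and $0\in D$. For convex $D$ its set of multipliers is
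$$\Lambda=\{(y^*,z^*)\in\Delta\times Z^*:\ s(z^*,D)=0,\ \ y^*\circ A+z^*\circ A_g=0\}.$$
The rule of Kawasaki and Cominetti, in the form of [21, Corollary 4.1], is the following.

**(L)** For every $v\in X$ with $Av\in-Y^+$ and $A_gv\in K(D)$, there is $(y^*,z^*)\in\Lambda$ such that
$$\langle y^*,P(v)\rangle+\langle z^*,P_g(v)\rangle\ge s\big(z^*,K^2(D,A_gv)\big).$$

The new part of the next theorem is the converse. We recall the usual proof of necessity, since it requires $K^2(D,A_gv)$ to be convex.

**Theorem 4.2** *Let $X$ and $Y$ be Banach spaces, let $Z$ be Euclidean, and let $D$ be closed, convex and definable. Suppose that $0\in\operatorname{Int}(A_gX-D)$. Then $0$ is potentially efficient for $(VP1)$ if and only if (L) holds.*

*Proof* *Necessity.* We may suppose that $0$ is a local weak efficient solution for $f$. Let $X_1$ be any finite dimensional subspace with $A_gX_1=A_gX$. By (2), the restriction of $g$ to $X_1$ is strictly differentiable at $0$. The Robinson–Ursescu and Lyusternik–Graves theorems [7] then give $d(x,E)\le c\,d(g(x),D)$ for $x\in X_1$ near $0$, with $c$ depending on $X_1$.

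Let $v$ be as in (L), and put $T=K^2(D,A_gv)$. The error bound shows that $v\in K(E)$, so $\varphi(Av)=0$. It also shows that $A_gw+P_g(v)\in T$ implies $w\in K^2(E,v)$. For such $w$, (4) gives $\psi(Aw+P(v))\ge0$, where $\psi=\varphi'(Av;\cdot)\le\varphi$.

Suppose $T\ne\emptyset$. For $\zeta\in T$, the definable function $t^{-2}d(tA_gv+t^2\zeta,D)$ has lower limit $0$, and hence limit $0$. Thus $T$ is convex. Convexity of $D$ also gives $T+\lambda D\subset T$ for $\lambda>0$. Separate the origin of $\mathbb R\times Z$ from the convex set
$$\{(a,\ A_gw+P_g(v)-\zeta):w\in X,\ \zeta\in T,\ a>\psi(Aw+P(v))\}.$$
This gives $(\alpha,z^*)\ne0$ with $\alpha\ge0$ and
$$\alpha\psi(Aw+P(v))+\langle z^*,A_gw+P_g(v)\rangle\ge s(z^*,T)\qquad(w\in X).$$
Since $s(z^*,T)$ is finite, $s(z^*,D)=0$. If $\alpha=0$, then $z^*\circ A_g=0$, and the interiority assumption forces $z^*=0$. So we may take $\alpha=1$.

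The Mazur–Orlicz theorem allows us to replace $\psi$ by a linear minorant $y^*$, and this gives the required multiplier. The case $v=0$ shows that $\Lambda\ne\emptyset$, which settles the case $T=\emptyset$.

*Converse.* There are $\rho,R>0$ with $\rho B_Z\subset A_g(RB_X)-D$. Hence $\|z^*\|\le\kappa:=R\|A\|/\rho$ on $\Lambda$. Any element of $\Lambda$ gives $\varphi(Ax)\ge\langle z^*,g(x)-A_gx\rangle$ on $E$, so (F) holds.

For $\xi=(z^*,b,\sigma)\in Z^*\times Z\times\mathbb R$ put
$$\varepsilon(\xi,t)=\min\left\{1,\ \sup_{z\in D}\frac{(\langle z^*,z\rangle-\sigma t^2)_+}{t^2+\|z-tb\|}\right\},$$
and let $\omega$ be the modulus given by Lemma 4.1. For $v\in\Sigma$ take $(y^*,z^*)$ from (L), and put
$$b=A_gv,\qquad\sigma=\langle y^*,P(v)\rangle+\langle z^*,P_g(v)\rangle.$$
The numbers $\langle y^*,Av\rangle$ and $\langle z^*,b\rangle$ are nonpositive and have sum zero. So $\langle z^*,b\rangle=0$.

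We claim that $\varepsilon(\xi,t)\to0$. Otherwise the quotient is at least some $\eta>0$ along sequences $t_k\downarrow0$ and $z_k\in D$. Its numerator is at most $|\sigma|t_k^2$, so $(z_k-t_kb)/t_k^2$ is bounded. Any cluster point $\zeta$ lies in $K^2(D,b)$ and satisfies $\langle z^*,\zeta\rangle\ge\sigma+\eta$. This contradicts (L).

Let $L$ be a Lipschitz constant of $g$. For small $t$ and $x\in E\cap2tB_X$, the claim and (3) give
$$\begin{aligned}\varphi(Ax+t^2P(v))&\ge\sigma t^2-\langle z^*,A_gx+t^2P_g(v)\rangle\\&\ge\sigma t^2-\langle z^*,g(x)\rangle-\kappa N^g_{2t}(x-tv)-o(t^2)\\&\ge-\omega(t)\|g(x)-tb\|-\kappa N^g_{2t}(x-tv)-o(t^2).\end{aligned}$$
Finally, $\|g(x)-tb\|\le L\|x-tv\|+O(t^2)$. So (8) holds with $N_t=\kappa N^g_{2t}+L\omega(t)\|\cdot\|$, which does not depend on $v$. $\square$

**Remark 4.1** Let $c>0$ and apply Theorem 4.2 to $f-c\|\cdot\|^2e$. Under its hypotheses, some objective $h$ with the derivatives of $f$ satisfies $\varphi(h(x))\ge c\|x\|^2$ on $E$ near $0$ exactly when (L) holds with $c\|v\|^2$ added to its right side.

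**Remark 4.2** The perturbations in Theorems 4.1 and 4.2 cannot in general be $C^2$. Let $g$ be the identity, $f(s,y,z)=z-s^2$, and
$$D=\{(s,y,z)\in\mathbb R^3_+:\ y^9\le z^5,\ \ s^7\le y^2z^2\}.$$
The set $D$ is closed, convex and semialgebraic. Comparing orders in the two inequalities shows that $K^2(D,v)=\emptyset$ for every nonzero critical direction $v=(a,b,0)$. Since $(1,-A)\in\Lambda$, (L) holds. But $f(x)/\|x\|^2\to-1$ along the feasible curve $(\lambda^4,\lambda^5,\lambda^9)$. No perturbation of size $o(\|x\|^2)$ can therefore make $0$ a local minimizer.

Our last result shows that convexity cannot replace definability. It also shows that (N3) is strictly stronger than (N2).

**Theorem 4.3** *Let $f(s,y,z)=z-s^2$ on $\mathbb R\times\mathbb R^2\times\mathbb R$, with $Y^+=\mathbb R^+$. There are compact convex sets $E_0\subset E_1$ containing $0$ with the following properties.*

(a) *They have the same contingent cone at $0$, and the same projective second-order contingent set in every critical direction. Conditions (N1) and (N2) hold for both, and so does (L) when $g$ is the identity and $D$ is either set.*

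(b) *The point $0$ is a strict local minimizer of order two on $E_0$.*

(c) *The point $0$ is not potentially efficient on $E_1$.*

*Proof* We use Euclidean norms here. Put
$$T=\{(s,y,z):\|y\|\le s,\ z\ge0\},\qquad E_0=\{(s,y,z)\in T:s^{3/2}\le z\le1\}.$$
For $x=(s,y,z)\in E_0$ with $s\le1/4$ we have $f(x)\ge z/2\ge\|x\|^2/4$. This proves (b).

Let $(q_j)$ enumerate the rationals, and let $k\mapsto(j_k,i_k)$ enumerate the pairs of positive integers. Choose a decreasing sequence $t_k>0$ with
$$t_{k+1}/t_k\to0,\qquad t_k\le i_k^{-3},\qquad j_kt_k\le2^{-k}.$$
Put $\theta_k=q_{j_k}+1/i_k$, $a_k=(\cos\theta_k,\sin\theta_k)$, and
$$x_k=\big(t_k,\ t_k(1-j_kt_k)a_k,\ t_k^2/2\big),\qquad E_1=\operatorname{conv}\big(E_0\cup\{x_k:k\ge1\}\big).$$
Since $x_k\to0$, the set $E_1$ is compact. Also $E_0\subset E_1\subset T$ and $K(E_0)=T$. The critical directions are the positive multiples of $v=(1,a,0)$ with $\|a\|\le1$.

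*Proof of* (a). Clearly $K''(E_1,v)\subset K(T,v)$. Conversely, let $v+r_kw_k\in T$ with $r_k\downarrow0$ and $w_k\to w$. Increasing the last coordinate of $r_k^4(v+r_kw_k)$ by $O(r_k^6)$ gives a point of $E_0$. So $w\in K''(E_0,v)$. Both asymptotic cones thus equal $K(T,v)$, on which $A\ge0$.

It remains to show that $K^2(E_1,v)=\emptyset$. Otherwise there are $M>0$ and a sequence of points $(s,y,z)\in E_1$ with
$$s\downarrow0,\qquad z\le Ms^2,\qquad\|y-sa\|\le Ms^2.$$
Write each point as a finite convex combination $\alpha_0(s_0,y_0,z_0)+\sum_l\alpha_lx_l$, with $(s_0,y_0,z_0)\in E_0$. Choose $k$ such that $t_kt_{k+1}<s^2\le t_{k-1}t_k$. Then $k\to\infty$, and
$$\alpha_0s_0\le z^{2/3}=o(s),\qquad\sum_{l>k}\alpha_lt_l\le t_{k+1}=o(s),\qquad\sum_{1\le l<k}\alpha_lt_l\le\frac{2z}{t_{k-1}}=o(s).$$
Hence $\alpha_kt_k/s\to1$ and $y/s-a_k\to0$. In particular $\|a\|=1$, and eventually $t_k\ge\alpha_kt_k\ge s/2$.

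The linear form $s-\langle a,y\rangle$ is nonnegative on $T$. Therefore
$$Ms^2\ge s-\langle a,y\rangle\ge\alpha_kt_k\big(1-(1-j_kt_k)\langle a,a_k\rangle\big)\ge\frac s2\Big(j_kt_k+\frac14\|a-a_k\|^2\Big).$$
For infinitely many $k$ we thus have $j_k\le4M$ and $\|a-a_k\|^2\le16M\,i_k^{-3}$. Along a subsequence, $j_k=j$ is constant and $i_k\to\infty$. Then $a=(\cos q_j,\sin q_j)$, so $i_k\|a-a_k\|\to1$. This contradicts the preceding bound and proves (a).

*Proof of* (c). Suppose that $p$ is negligible and $f+p\ge0$ on $E_1$ near $0$. Then $p(x_k)\ge t_k^2/2$ for large $k$. By (2) there is a modulus $\omega$ such that $p$ is $\omega(\rho)$-Lipschitzian on the ball of radius $\rho$, for small $\rho$.

Let $U_m$ be the union of the intervals $(\theta_k-t_k,\theta_k+t_k)$ over those $k\ge m$ for which $(j_k+2)\omega(2t_k)\le1/4$. Fixing $j_k=j$ and letting $i_k\to\infty$ shows that every $q_j$ lies in the closure of $U_m$. So $U_m$ is open and dense in $\mathbb R$.

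By Baire's theorem there is $\theta\in\bigcap_mU_m$. Put $v=(1,(\cos\theta,\sin\theta),0)$. For infinitely many $k$ we have both
$$\|x_k-t_kv\|\le(j_k+2)t_k^2\qquad\text{and}\qquad(j_k+2)\omega(2t_k)\le1/4.$$
Hence $p(t_kv)\ge t_k^2/4$ for infinitely many $k$. This contradicts $P_p(v)=0$. $\square$

**Remark 4.3** By Theorem 4.3, no condition built only from the derivatives of $f$, the contingent cone and the sets $\hat K^2(E,v)$, $v\in\Sigma$, characterizes potential efficiency on all compact convex sets. The same example shows that assumption (2) cannot be deleted from Theorem 4.1. Indeed, $E_1$ is the zero set of a $C^\infty$ function $g$, and one may take $C=X$ and $G\equiv\{0\}$.
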